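# Near-Optimal Over-Parametrization for ReLU Networks Trained with Weight Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight Normalization (WN) trains the length and the direction of each weight vector separately. Dukler, Gu and Montúfar proved that gradient descent on a two-layer ReLU network with WN converges linearly at width $\tilde O(n^4/\lambda_0^4)$, where $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the limiting direction kernel. We prove that width $\tilde O(n^2/\lambda_0^4)$ suffices, for the same data, initialization and order of step size. We also construct data on which the convergence rate fails at width $n^{2-o(1)}/\lambda_0^4$, so both exponents are optimal. Both results hold without normalization as well, where they improve the worst-case bound $\tilde O(n^4/\lambda^4)$ of Song and Yang and of Oymak and Soltanolkotabi.

## 1 Introduction

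Normalization layers such as Weight Normalization [15] change the parametrization of a network, and with it the path taken by gradient descent. The first global convergence theorem for a normalized ReLU network on general data is due to Dukler, Gu and Montúfar [6]. They study

$$f(x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma\Big(g_k\frac{v_k^\top x}{\|v_k\|}\Big),\qquad \sigma(t)=\max\{t,0\}.\tag{1.1}$$

Their gradient formulas and finite-step analysis use the form

$$f(x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,g_k\,\sigma\Big(\frac{v_k^\top x}{\|v_k\|}\Big),\tag{1.2}$$

which agrees with (1.1) while the gains $g_k$ are positive. The un-normalized counterpart [5] is

$$f(x)=\frac1{\sqrt m}\sum_{k=1}^m c_k\,\sigma(v_k^\top x).\tag{1.3}$$

Under WN the neural tangent kernel (NTK) [8] splits into a direction part $V$ and a length part $G$. The initialization scale $\alpha$ decides which part drives training. Let $\lambda_0$ and $\mu_0$ be the least eigenvalues of the two limiting kernels, and $\lambda_H$ that of the un-normalized one. We ask how wide the network must be for training to converge at the rate these eigenvalues predict.

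Our contributions are the following, with logarithmic factors omitted.

- For $\alpha\le1$ we reduce the sufficient width from $n^4/\lambda_0^4$ to $n^2/\lambda_0^4$. For (1.3) we reduce it from $n^4/\lambda_H^4$ [12, 16] to $n^2/\lambda_H^4$.
- We prove that neither exponent can be lowered. The lower bound concerns the convergence rate itself, so it applies to every method of proof.
- For $\alpha\ge1$ we replace the term $n^4/(\alpha^4\mu_0^4)$ of [6] by one quadratic in $n$. For the form (1.2) and large $\alpha$, width $n/\mu_0$ suffices, where [6] needs $n^2/\mu_0^2$.

Sections 2 and 3 describe the setting and the dynamics. Section 4 states the results and outlines the arguments. Section 5 compares them with earlier work, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Weight Normalization

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $v\ne0$ put $\hat v=v/\|v\|$ and $P_v=I-\hat v\hat v^\top$. The letters $C,c$ denote positive absolute constants that may change from line to line.

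**Properties of WN.** The gradient with respect to $v_k$ is orthogonal to $v_k$ [15]. Hence $\|v_k\|$ is nondecreasing along the polygonal path through the iterates. We also use that, if $\|v'\|\ge\|v\|>0$, then

$$\|P_{v'}-P_v\|\le\|\hat v'-\hat v\|\le\|v'-v\|/\|v\|.\tag{2.1}$$

The first inequality compares the sine of an angle with its chord. The second holds because projection onto the ball of radius $\|v\|$ is 1-Lipschitz.

**Problem setup.** We use the initialization of [6]. Draw independent $w_k\sim N(0,I_d)$ and uniform signs $c_k$, and set

$$v_k(0)=\alpha w_k,\qquad g_k(0)=\|w_k\|.$$

For (1.3) we take $\alpha=1$. The signs $c_k$ stay fixed, and $\theta$ collects the remaining parameters. Given $n\ge2$ examples $(x_i,y_i)$, the residual is $r=(f(x_i)-y_i)_{i\le n}$. We run gradient descent on $\frac12\|r\|^2$ with step size $\eta>0$ and the convention $\sigma'(0)=1$.

## 3 Evolution Dynamics

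For $u\in\mathbb R^n$ let $F_u(v)=\sum_iu_ix_i\mathbf 1\{v^\top x_i\ge0\}$. The Jacobian $J=J(\theta)$ of the predictions of (1.2) is given blockwise by

$$(J^\top u)_{v_k}=\frac{c_k}{\sqrt m}\frac{g_k}{\|v_k\|}P_{v_k}F_u(v_k),\qquad (J^\top u)_{g_k}=\frac{c_k}{\sqrt m}\sum_iu_i\sigma(\hat v_k^\top x_i).\tag{3.1}$$

Gradient descent reads $\theta(s+1)=\theta(s)-\eta J(s)^\top r(s)$, and the evolution matrix is $\Lambda(s)=J(s)J(s)^\top$.

With $w\sim N(0,I_d)$, define symmetric matrices by

$$u^\top V^\infty u=\mathbb E\|P_wF_u(w)\|^2,\qquad u^\top G^\infty u=\mathbb E\big(\hat w^\top F_u(w)\big)^2.$$

As observed in [6], the limiting kernel of (1.3) is $H^\infty=V^\infty+G^\infty$, while

$$\Lambda^\infty:=\mathbb E\Lambda(0)=V^\infty/\alpha^2+G^\infty .$$

The least eigenvalues of $V^\infty$, $G^\infty$ and $H^\infty$ are $\lambda_0$, $\mu_0$ and $\lambda_H$.

## 4 Main Convergence Theory

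**Assumption 1.** We have $0<\|x_i\|\le1$ and $|y_i|\le1$ for all $i$, and no two inputs are parallel.

Under this assumption $\lambda_0,\mu_0>0$ [6, Lemma 4.1], and all three eigenvalues are at most $1$. Another constant bound on the labels would change only the constants below. For $\delta\in(0,1)$ put

$$\ell=\log\frac{8n}\delta,\qquad \kappa=\frac ed\Big(\frac{8m}{\delta}\Big)^{2/d}.$$

The number $\kappa$ bounds $\max_k\|w_k\|^{-2}$ with high probability. In [6] it is assumed that $d\ge50$, and $(m/\delta)^{1/d}$ is treated as a constant, which amounts to $\kappa=O(1/d)$. We keep $\kappa$ explicit in the theorems and take $\kappa\le1$ when comparing bounds. For example, $\kappa\le1$ whenever $d\ge50$ and $m/\delta\le10^{30}$.

### $V$-dominated convergence

**Theorem 4.1.** *Let Assumption 1 hold, let $\alpha\le1$, and suppose*

$$m\ge Cn^2\ell\Big(\frac{\log n}{\lambda_0^4}+\frac{\kappa}{\lambda_0^2}\Big).$$

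*With probability at least $1-\delta$, the following hold for both (1.1) and (1.2), for every $\eta\le\alpha^2/(60\|V^\infty\|)$ and every $s\ge0$.*

1. $\lambda_{\min}(\Lambda(s))\ge0.9\,\lambda_0/\alpha^2$.
2. $\|r(s)\|^2\le(1-\eta\lambda_0/\alpha^2)^s\|r(0)\|^2$.

Theorem 4.1 of [6] requires $m\ge Cn^4\ell/\lambda_0^4$. We therefore save a factor $n^2/\log n$.

### $G$-dominated convergence

**Theorem 4.2.** *Let Assumption 1 hold, let $\alpha\ge1$, and suppose*

$$m\ge C\Big[\frac{n\ell}{\mu_0}+n^2\ell\Big(\frac{\kappa}{\alpha^2\mu_0^2}+\frac{\log n+\sqrt\kappa}{\alpha^4\mu_0^3}+\frac1{\alpha^8\mu_0^4}\Big)\Big].$$

*With probability at least $1-\delta$, the following hold for (1.2), for every $\eta\le1/(12\|\Lambda^\infty\|)$ and every $s\ge0$.*

1. $\lambda_{\min}(\Lambda(s))\ge0.9\,\mu_0$.
2. $\|r(s)\|^2\le(1-\eta\mu_0)^s\|r(0)\|^2$.

*They also hold for (1.1) if, in addition, $m>36\kappa n^2\ell/\mu_0^2$.*

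For $\kappa\le1$, the width required by Theorem 4.2 of [6] satisfies all these conditions. At the scale $\alpha^2=n/\mu_0$ singled out there, the displayed condition becomes $m\ge Cn\ell/\mu_0$.

### Un-normalized convergence

**Theorem 4.3.** *Let Assumption 1 hold and $m\ge Cn^2\ell\log n/\lambda_H^4$. With probability at least $1-\delta$, gradient descent on (1.3) with any $\eta\le1/(12\|H^\infty\|)$ satisfies $\|r(s)\|^2\le(1-\eta\lambda_H)^s\|r(0)\|^2$ for all $s$.*

### Optimality of the width

Let $p$ be an even integer and $C_0$ a sufficiently large absolute constant. Put

$$n=p^p,\qquad K=(C_0\log p)^p .$$

As $p\to\infty$ we have $K\to\infty$ and $K=n^{o(1)}$. For $0<\varepsilon\le K^{-5}$ and any $d\ge2(p+1)$, consider a small grid with checkerboard labels:

$$x_z=\frac{(1,\varepsilon z,0,\dots,0)}{\sqrt{1+\varepsilon^2\|z\|^2}}\in\mathbb R^d,\qquad y_z=(-1)^{z_1+\dots+z_p},\qquad z\in\{0,\dots,p-1\}^p.\tag{4.1}$$

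**Theorem 4.4.** *Let $p$ be sufficiently large. The data (4.1) satisfy Assumption 1 and $c\varepsilon/\sqrt{\log n}\le\lambda_0\le\lambda_H\le\varepsilon$. Suppose that*

$$K^5n^2\le m\le\frac{n^2}{K^{12}\varepsilon^4}.\tag{4.2}$$

*Consider (1.1) or (1.2) with $\alpha\le1$, or (1.3). With probability at least $1-2K^{-1/4}$, for every sufficiently small $\eta$ there is an iteration $s$ with*

$$\|r(s)\|^2>\Big(1-\frac{\eta\lambda_0}{K^{1/4}\alpha^2}\Big)^s\|r(0)\|^2 .$$

The upper end of (4.2) is $n^{2-o(1)}/\lambda_0^4$. It follows that the width in Theorem 4.1 cannot be replaced by $Cn^a/\lambda_0^b$ with $a<2$ or with $b<4$, even at the cost of logarithmic factors in the width and a constant factor in the rate.

- For $a<2$, take $\varepsilon=K^{-5}$ and let $p\to\infty$, so that $\lambda_0=n^{-o(1)}$.
- For $b<4$, fix $p$ and let $\varepsilon\to0$.

In both cases $d$ may be taken so large that $\kappa\le1$. The same reasoning applies to Theorem 4.3.

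**Proof sketch of the main results.** As in [5, 6, 12], we show that the Jacobian stays near its initial value. A neuron that moves a distance $\gamma$ can change its activation only on inputs whose hyperplanes $x_i^\perp$ lie within $\gamma$ of it. The earlier estimates allow all $n$ hyperplanes to pass near the same neurons. This gives a squared Jacobian perturbation of order $n\gamma$.

A positive $\lambda_0$ forces the inputs to be separated, which limits such coincidences. We split the count of nearby hyperplanes into low and high frequencies, adapting the high-low method of Guth, Solomon and Wang [7]. The low-frequency part is small pointwise, and the high-frequency parts of different inputs are nearly orthogonal. The bound $n\gamma$ improves to about $\gamma+n\gamma^2/\lambda_0^2$. In the second term, $\gamma^2$ is the *mean* squared movement of the neurons, which the length of the trajectory controls.

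For the lower bound, a neuron correlates strongly with the checkerboard only if its weights resonate with the grid in nearly all $p$ coordinates. Such neurons are rare, and a second frequency splitting shows that creating them requires a large movement. So no parameter near the initialization fits the data. Convergence at the kernel rate would produce such a parameter.

## 5 Related Work

**Normalization methods theory.** The model, the decomposition of the kernel and the two regimes come from [6], which is the closest work. Cisneros-Velarde et al. [3] later treated deep WN networks with smooth activations and fixed gains. We know of no earlier improvement of the widths in [6] for ReLU.

**Over-parametrized neural networks.** For (1.3), Du et al. [5] needed width of order $n^6/\lambda_H^4$. Song and Yang [16] obtained $n^4/\lambda_H^4$, and a quadratic bound under additional assumptions on the data. Oymak and Soltanolkotabi [12] obtained $n\|X\|^6/\lambda_H^4$, where $X$ is the data matrix, which is again $n^4/\lambda_H^4$ in the worst case. Their bound, and that of Razborov [14] for random inputs, can be smaller than ours on well-spread data in high dimension.

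Munteanu et al. [9] obtain width $n^2/\lambda_H^2$ for a different model, in which neurons are initialized in cancelling pairs and the factor $1/\sqrt m$ is removed. By Theorem 4.4, that width does not give the kernel rate in the standard model. They also use alternating labels, on a circle, to prove a lower bound $\Omega(n)$.

**Borrowed techniques.** The trajectory-length argument and the use of Jacobian perturbations follow [11, 12]. Matrix Chernoff bounds for the initial kernel appear in [12, 16]. The frequency splitting in Lemma A.5 is modelled on [7, Proposition 2.1]. The Fourier count in Lemma B.2 is in the style of Esseen's small-ball inequality.

The eigenvalue bound in Lemma B.1 uses the Taylor-tail method of [13]. Its order for $H^\infty$ is due to Song (2026), as described in [1]. Lemma B.4 is a special case of standard small-step limit arguments [2, 4], and we include its proof.

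## 6 Discussion

Theorems 4.1 and 4.4 determine the exponents of $n$ and $\lambda_0$ in the worst-case width needed for $V$-dominated training at the kernel rate. The exponents are the same without normalization. Normalization does help for large $\alpha$, where (1.2) converges at rate $\mu_0$ with width $\tilde O(n/\mu_0)$.

Theorem 4.4 concerns small step sizes and dimensions that grow slowly with $n$. It does not exclude slower convergence at smaller widths. We make no optimality claim for Theorem 4.2, and we leave open whether its linear width extends to (1.1) when gains change sign.

# Appendix

Appendices A and B derive the upper and lower bounds from a few lemmas. Appendices C and D prove those lemmas.

## A Convergence Proof for Gradient Descent

Put

$$\omega=\lambda_{\min}(\Lambda^\infty),\qquad \nu=\alpha^2\omega,\qquad \zeta=\min\{\omega,\nu\},\qquad \Delta=\tfrac12\min_{i\ne j}\|\hat x_i-\hat x_j\|.$$

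We have $\omega\ge\lambda_0/\alpha^2+\mu_0$. Also $\zeta\le1$, because $\omega\le\Lambda^\infty_{11}\le\max\{1,\alpha^{-2}\}$. Both regimes follow from one statement.

**Theorem A.1.** *Let Assumption 1 hold, let $\alpha>0$, and suppose*

$$m\ge C\Big[\frac{n\ell}{\zeta}+n^2\ell\Big(\frac1{\nu^4}+\frac{\log n}{\nu^2\Delta^2}+\frac\kappa{\nu\zeta}+\frac{\sqrt\kappa}{\nu^2\omega}\Big)\Big].\tag{A.1}$$

*With probability at least $1-\delta$, gradient descent on (1.2) with any $\eta\le1/(12\|\Lambda^\infty\|)$ satisfies, for all $s$,*

$$\lambda_{\min}(\Lambda(s))\ge0.9\,\omega,\qquad\|r(s)\|^2\le(1-\eta\omega)^s\|r(0)\|^2.$$

*If also $m>36\kappa n^2\ell/\omega^2$, then on the same event all gains stay positive, so (1.1) has the same iterates.*

The first two lemmas concern the data and the initialization.

**Lemma A.2.** *We have $\lambda_0\le\lambda_H\le2\Delta$, $\ \mu_0\le\Delta^2$, and $\|G^\infty\|\le4\|V^\infty\|$.*

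**Lemma A.3.** *If $m\ge Cn\ell/\zeta$, then with probability at least $1-5\delta/8$,*

$$\|r(0)\|\le B:=3\sqrt{n\ell},\qquad \min_k\|w_k\|\ge\kappa^{-1/2},$$
$$\lambda_{\min}(\Lambda(0))\ge0.97\,\omega,\qquad\|\Lambda(0)\|\le e^2\|\Lambda^\infty\|.$$

The next two control the Jacobian through a weighted count of nearby hyperplanes,

$$T_u(w,\gamma)=\sum_i|u_i|\,\mathbf 1\{|w^\top\hat x_i|\le\gamma\}.$$

**Lemma A.4 (Jacobian perturbation).** *Suppose $\|v_k\|\ge\|v_k(0)\|\ge\alpha\kappa^{-1/2}$ for all $k$, and put $b_k=\|v_k-v_k(0)\|/\alpha$. Then*

$$\|J(\theta)-J(0)\|^2\le\frac{12\kappa n}{m}\Big(\frac1{\alpha^2}+\frac1{\alpha^4}\Big)\|\theta-\theta(0)\|^2+\frac3{\alpha^2}\sup_{\|u\|=1}\frac1m\sum_kT_u(w_k,b_k)^2.$$

**Lemma A.5 (Nearby hyperplanes).** *Fix $R>0$ and let $m\ge\ell$. With probability at least $1-\delta/8$, simultaneously for all unit vectors $u$ and all $b_1,\dots,b_m\in[0,R]$,*

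$$\frac1m\sum_kT_u(w_k,b_k)^2\le C\Big(\frac{n\log n}{\Delta^2}\cdot\frac1m\sum_kb_k^2+R+n\sqrt{\frac\ell m}\Big).$$

**Proof of Theorem A.1.** Set

$$D=\frac{3B}{\sqrt\omega},\qquad R_g=\frac{2B\sqrt n}{\omega\sqrt m},\qquad R=\frac{(1+\sqrt\kappa R_g)R_g}{\alpha^2},$$

and work on the events of Lemmas A.3 and A.5. Let $\mathcal B$ be the set of $\theta$ satisfying

$$\|\theta-\theta(0)\|\le D,\qquad \|v_k\|\ge\|v_k(0)\|,\qquad\|v_k-v_k(0)\|\le\alpha R\quad\text{for all }k.$$

*Step 1: the Jacobian on $\mathcal B$.* Write $Q=n^2\ell/m$, so that $R_g=6\sqrt Q/\omega$. On $\mathcal B$ we have $\sum_kb_k^2\le D^2/\alpha^2$. Lemmas A.4 and A.5 give

$$\frac{\|J(\theta)-J(0)\|^2}{\omega}\le C\Big(\frac{\kappa Q}{\nu\zeta}+\frac{Q\log n}{\nu^2\Delta^2}+\frac{\sqrt Q}{\nu^2}+\frac{\sqrt\kappa\,Q}{\nu^2\omega}+\frac{\sqrt Q}{\nu}\Big).$$

Each term is as small as we wish if the constant in (A.1) is large. For the last term this uses $\log n/\Delta^2\ge\log2$. Hence, on $\mathcal B$,

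$$\|J(\theta)-J(0)\|\le0.02\sqrt\omega,\qquad\|J(\theta)^\top u\|\ge0.96\sqrt\omega\,\|u\|,\qquad\|J(\theta)\|\le3\|\Lambda^\infty\|^{1/2}.\tag{A.2}$$

*Step 2: one iteration.* Suppose the segment from $\theta(s)$ to $\theta(s+1)$ lies in $\mathcal B$. Write $r=r(s)$ and $q=J(s)^\top r$, and let $\bar J$ be the average of $J$ over the segment.

A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. So the chain rule holds almost everywhere on the segment, and $r(s+1)=r-\eta\bar Jq$. By (A.2) and the bound on $\eta$,

$$\langle\bar J^\top r,q\rangle\ge\|q\|^2-0.04\sqrt\omega\,\|r\|\|q\|\ge\tfrac{23}{24}\|q\|^2,\qquad \eta^2\|\bar Jq\|^2\le\tfrac34\eta\|q\|^2 .$$

Therefore $\|r(s)\|^2-\|r(s+1)\|^2\ge\frac76\eta\|q\|^2$. The left side is at most $2\|r(s)\|(\|r(s)\|-\|r(s+1)\|)$. Using $\|q\|\ge0.96\sqrt\omega\|r\|$, we obtain

$$\|r(s+1)\|^2\le(1-\eta\omega)\|r(s)\|^2,\qquad\|\theta(s+1)-\theta(s)\|\le\frac{2}{\sqrt\omega}\big(\|r(s)\|-\|r(s+1)\|\big).\tag{A.3}$$

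*Step 3: the path stays in $\mathcal B$.* Assume that the path up to $\theta(S)$ lies in $\mathcal B$, which is true for $S=0$. By (A.3) its length is at most $2B/\sqrt\omega$. The next step has length at most $3\eta\|\Lambda^\infty\|^{1/2}B\le B/(4\sqrt\omega)$. So the path up to $\theta(S+1)$ stays within $D$ of $\theta(0)$.

By (A.3) we also have $\eta\sum_{s\le S}\|r(s)\|\le2B/\omega$. By (3.1), step $s$ changes $g_k$ by at most $\eta\sqrt{n/m}\,\|r(s)\|$. Thus $|g_k-g_k(0)|\le R_g$ up to time $S+1$.

Since $\|v_k\|$ does not decrease, $|g_k|/\|v_k\|\le(1+\sqrt\kappa R_g)/\alpha$. Applying (3.1) again, $v_k$ travels at most $(1+\sqrt\kappa R_g)R_g/\alpha=\alpha R$. This completes the induction.

The two conclusions now follow from (A.2) and (A.3). Finally, $m>36\kappa n^2\ell/\omega^2$ gives $R_g<\kappa^{-1/2}\le g_k(0)$, so the gains stay positive. ∎

**Proof of Theorem 4.1.** For $\alpha\le1$ we have $\omega\ge\nu=\zeta\ge\lambda_0$. Lemma A.2 gives $\Delta\ge\lambda_0/2$ and $\|\Lambda^\infty\|\le5\|V^\infty\|/\alpha^2$. Since $2\sqrt\kappa/\lambda_0^3\le\lambda_0^{-4}+\kappa\lambda_0^{-2}$, all hypotheses of Theorem A.1 hold, including the one for positive gains. ∎

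**Proof of Theorem 4.2.** For $\alpha\ge1$ we have $\zeta=\omega\ge\mu_0$ and $\nu\ge\alpha^2\mu_0$. Lemma A.2 gives $\Delta^2\ge\mu_0$. Substitute these into Theorem A.1. ∎

**Proof of Theorem 4.3.** Here $(J^\top u)_{v_k}=c_kF_u(v_k)/\sqrt m$. With $b_k=\|v_k-w_k\|$, this gives

$$\|J(\theta)-J(0)\|^2\le\sup_{\|u\|=1}\frac1m\sum_kT_u(w_k,b_k)^2.$$

The initial residual and kernel equal those of (1.2) with $\alpha=1$. So Lemma A.3 applies with $\omega=\nu=\lambda_H$.

Define $\mathcal B$ by $\|\theta-\theta(0)\|\le D$ and $\max_kb_k\le R_g$. Lemma A.5 with $R=R_g$, together with $\Delta\ge\lambda_H/2$, gives (A.2). Step 2 is unchanged. In Step 3, iteration $s$ moves $v_k$ by at most $\eta\sqrt{n/m}\,\|r(s)\|$, for a total of at most $R_g$. ∎

## B Proof of the Lower Bound

In Appendices B and D the data are (4.1) and $p$ is sufficiently large. Put $M=p^{3/2}$, so that $\|z\|\le M$ and $\varepsilon M\le1$.

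**Lemma B.1.** *We have $c\varepsilon/\sqrt{\log n}\le\lambda_0\le\lambda_H\le\varepsilon$.*

The correlation of one neuron with the labels is described by

$$\psi(b,a)=\tfrac12\sum_zy_z\,|b+a^\top z|,\qquad b\in\mathbb R,\quad a\in\mathbb R^p.$$

**Lemma B.2 (Correlation of one neuron).** *There is a measurable $Z:\mathbb R^p\to[0,\infty)$ such that, for all $b,a,a'$,*

$$|\psi(b,a')|\le Z(a)+Kn\|a'-a\|^2 .$$

*For $a\sim N(0,I_p)$ it satisfies $\mathbb EZ(a)\le K$ and $\mathbb EZ(a)^2\le Kn$.*

**Lemma B.3 (No fit near the initialization).** *Assume (4.2). With probability at least $1-1/K$, every function $f(x)=m^{-1/2}\sum_k\pm\sigma(\pm w_k'^\top x)$, with arbitrary signs and $\sum_k\|w_k'-w_k\|^2\le Kn/\varepsilon$, has $\|r\|^2>n/16$.*

**Lemma B.4 (Small steps).** *Fix one of the three models, an initialization with all $v_k(0)\ne0$, and $\varrho,T>0$. Suppose that $\|r(s)\|^2\le(1-\eta\varrho)^s\|r(0)\|^2$ for all $s$, along a sequence of step sizes tending to zero. Then some $\theta$ satisfies*

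$$\|\theta-\theta(0)\|^2\le\tfrac T2\|r(0)\|^2,\qquad\|r(\theta)\|^2\le e^{-\varrho T}\|r(0)\|^2.$$

*In the WN models it also satisfies $\|v_k\|\ge\|v_k(0)\|$ for all $k$.*

**Proof of Theorem 4.4.** Assumption 1 is immediate, and the eigenvalue bounds are Lemma B.1.

Since $\mathbb E\|r(0)\|^2=3n/2$, with probability at least $1-2K^{-1/4}$ we have both $\|r(0)\|^2\le K^{1/4}n$ and the event of Lemma B.3. Suppose the conclusion fails for such an initialization.

Apply Lemma B.4 with $\varrho=\lambda_0/(K^{1/4}\alpha^2)$ and $T=K^{1/2}\alpha^2/\lambda_0$. The resulting $\theta$ has

$$\|r(\theta)\|^2\le e^{-K^{1/4}}K^{1/4}n\le n/16.$$

Put $w_k'=g_k\hat v_k$ in the WN models and $w'_k=v_k$ in (1.3). In each case the network has the form in Lemma B.3. In the WN models, (2.1) gives $\|w_k'-w_k\|\le|g_k-g_k(0)|+\|v_k-v_k(0)\|/\alpha$. Since $\alpha\le1$, in all three models

$$\sum_k\|w_k'-w_k\|^2\le\frac2{\alpha^2}\|\theta-\theta(0)\|^2\le\frac{K^{3/4}n}{\lambda_0}\le\frac{Kn}\varepsilon .$$

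This contradicts Lemma B.3. ∎

## C Proofs of the Lemmas from Appendix A

We use the matrix Chernoff inequalities [10, Theorem 1.1] in the following form. Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb ES)$. For $0<\epsilon<1$ and $t\ge e^2\|\mathbb ES\|$,

$$\mathbb P\big(\lambda_{\min}(S)\le(1-\epsilon)\mu\big)\le ne^{-\epsilon^2\mu/(2b)},\qquad\mathbb P(\|S\|\ge t)\le ne^{-t/b}.\tag{C.1}$$

**Proof of Lemma A.2.** Let $i,j$ attain the minimum defining $\Delta$, and let $\phi$ be the angle between $x_i$ and $x_j$. Then $\Delta=\sin(\phi/2)\ge\phi/\pi$.

Take $u_i=1/\|x_i\|$, $u_j=-1/\|x_j\|$ and all other entries zero, so that $\|u\|^2\ge2$. Both inputs are active with probability at most $1/2$, and exactly one is active with probability $\phi/\pi$. Hence

$$u^\top V^\infty u\le u^\top H^\infty u\le2\Delta^2+\Delta,\qquad u^\top G^\infty u\le\mathbb E\big(\hat w^\top(\hat x_i-\hat x_j)\big)^2=4\Delta^2/d.$$

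Since $V^\infty\preceq H^\infty$, $\Delta\le1$ and $d\ge2$, the first two claims follow.

Let $X$ have rows $x_i^\top$. Then $\|G^\infty\|\le\operatorname{tr}G^\infty=\|X\|_F^2/(2d)\le\|X\|^2/2$. For every $u$, almost surely $F_u(w)+F_u(-w)=X^\top u$. Thus

$$4u^\top V^\infty u\ge\mathbb E\|P_wX^\top u\|^2\ge\|X^\top u\|^2/2,$$

which proves the third claim. ∎

**Proof of Lemma A.3.** For a standard normal $N$ and an independent uniform sign $c_1$, we have $\mathbb Ee^{tc_1\sigma(N)}\le\mathbb E\cosh(tN)=e^{t^2/2}$. So at initialization $|f(x_i)|\le\sqrt{2\ell}$ for all $i$, except with probability $2ne^{-\ell}=\delta/4$. This gives $\|r(0)\|\le B$.

The chi-square bound $\mathbb P(\|w\|^2\le td)\le(et)^{d/2}$ for $t<1$, with $td=1/\kappa$, gives the second claim except with probability $\delta/8$.

By (3.1), $\Lambda(0)$ is a sum of $m$ independent positive semidefinite matrices of norm at most $n\max\{1,\alpha^{-2}\}/m=n\omega/(m\zeta)$. By (C.1), each of the last two claims fails with probability at most $\delta/8$. ∎

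**Proof of Lemma A.4.** Fix a unit vector $u$, so that $\|F_u\|\le\sqrt n$ everywhere. Put $e_k=|g_k-g_k(0)|$. Since $\alpha g_k(0)=\|v_k(0)\|$,

$$\Big|\frac{\alpha g_k}{\|v_k\|}-1\Big|\le\sqrt\kappa\,(e_k+b_k).$$

By (2.1), both $\hat v_k$ and $P_{v_k}$ differ from their initial values by at most $\sqrt\kappa\,b_k$. The activation on $x_i$ can change only if $|w_k^\top\hat x_i|\le b_k$. Thus $\|F_u(v_k)-F_u(w_k)\|\le T_u(w_k,b_k)$.

By (3.1), the $v_k$-block of $(J(\theta)-J(0))^\top u$ has norm at most

$$\frac{\sqrt{\kappa n}\,(e_k+2b_k)+T_u(w_k,b_k)}{\alpha\sqrt m}.$$

The $g_k$-block has absolute value at most $\sqrt{\kappa n/m}\;b_k$. Square and sum over $k$, using $\sum_k(e_k^2+\alpha^2b_k^2)=\|\theta-\theta(0)\|^2$. ∎

**Proof of Lemma A.5.** Put $A=\sqrt{2\log n}/\Delta$, so that $1/A\le\Delta\le1$.

*Step 1: frequency splitting.* For $0<\gamma\le1/A$,

$$\tfrac12\mathbf 1\{|t|\le\gamma\}\le\frac{\gamma^2}{\gamma^2+t^2}=\gamma\int_0^\infty e^{-\gamma\xi}\cos(\xi t)\,d\xi\le\gamma A+h_\gamma(t),\tag{C.2}$$

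where

$$h_\gamma(t)=\gamma\int_A^\infty e^{-\gamma\xi}\cos(\xi t)\,d\xi=\operatorname{Re}\frac{\gamma e^{-(\gamma-\mathrm it)A}}{\gamma-\mathrm it}.$$

In particular $h_\gamma(t)^2\le\gamma^2/(\gamma^2+t^2)\le1$. Let $\mathbf h_\gamma(w)=(h_\gamma(w^\top\hat x_i))_{i\le n}$ and $|u|=(|u_i|)_{i\le n}$. For a unit vector $u$, (C.2) gives

$$T_u(w,\gamma)^2\le8nA^2\gamma^2+8\langle|u|,\mathbf h_\gamma(w)\rangle^2.\tag{C.3}$$

*Step 2: near-orthogonality.* Let $\Sigma=\mathbb E\,\mathbf h_\gamma(w)\mathbf h_\gamma(w)^\top$. We claim that

$$\|\Sigma\|\le6\gamma.\tag{C.4}$$

The diagonal entries are at most $(2\pi)^{-1/2}\int\gamma^2/(\gamma^2+t^2)\,dt\le2\gamma$. By Cauchy–Schwarz, every entry is at most $2\gamma$ in absolute value.

Let $\phi_{ij}$ be the angle between $x_i$ and $x_j$, and let $\phi$ be the least of these angles. Recall that $\Delta=\sin(\phi/2)$. If $j\ne i$ and $\sin\phi_{ij}<\Delta$, then $x_j$ makes an angle less than $\phi/2$ with $-x_i$. By the triangle inequality for angles, each $i$ has at most one such $j$.

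For every other $j\ne i$, we use

$$\mathbb E\cos(\xi w^\top\hat x_i)\cos(\xi'w^\top\hat x_j)=\tfrac12\sum_\pm e^{-\|\xi\hat x_i\pm\xi'\hat x_j\|^2/2}$$

and $\|\xi\hat x_i+\xi'\hat x_j\|^2=(\xi'+\xi\cos\phi_{ij})^2+\xi^2\sin^2\phi_{ij}$. Dropping the factor $e^{-\gamma(\xi+\xi')}$ and extending the $\xi'$-integral to $\mathbb R$ gives

$$0\le\Sigma_{ij}\le\frac{\gamma^2\sqrt{2\pi}}2\int_A^\infty e^{-\xi^2\Delta^2/2}d\xi\le\frac{\pi\gamma^2}{2\Delta}e^{-A^2\Delta^2/2}\le\frac{2\gamma}n.$$

Every absolute row sum of $\Sigma$ is therefore at most $6\gamma$, which proves (C.4).

*Step 3: all scales at once.* Let $j_*\ge0$ be the least integer with $2^{-j_*}\le\sqrt{\ell/m}$, and put $\gamma_j=2^{-j}/A$. Define

$$\Gamma=\big\{\gamma_j:\ 0\le j\le j_*,\ \gamma_j\le\max\{2R,\gamma_{j_*}\}\big\}.$$

Then $|\Gamma|\le2+\log_2\sqrt{m/\ell}\le2\sqrt{m/\ell}$ and $\sum_{\gamma\in\Gamma}\gamma\le4R+2\sqrt{\ell/m}$.

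The matrices $Y_k=\sum_{\gamma\in\Gamma}\mathbf h_\gamma(w_k)\mathbf h_\gamma(w_k)^\top$ are independent and have norm at most $n|\Gamma|$. By (C.1) and (C.4), with probability at least $1-\delta/8$,

$$\Big\|\frac1m\sum_kY_k\Big\|\le6e^2\sum_{\gamma\in\Gamma}\gamma+\frac{n|\Gamma|\ell}m\le C\Big(R+n\sqrt{\frac\ell m}\Big).\tag{C.5}$$

Now take any unit $u$ and any $b_k\in[0,R]$. If $b_k>1/A$, then $T_u(w_k,b_k)^2\le n\le nA^2b_k^2$. Otherwise, let $\gamma$ be the least of $\gamma_0,\dots,\gamma_{j_*}$ that is at least $b_k$. Then $\gamma\le\max\{2b_k,\gamma_{j_*}\}$, so $\gamma\in\Gamma$ and (C.3) applies. In both cases,

$$T_u(w_k,b_k)^2\le32nA^2b_k^2+8n\ell/m+8|u|^\top Y_k|u| .$$

Average over $k$, and use (C.5) and $\ell/m\le1$. ∎

## D Proofs of the Lemmas from Appendix B

**Proof of Lemma B.1.** By (2.1), the inputs indexed by $0$ and $(1,0,\dots,0)$ are within distance $\varepsilon$. Lemma A.2 then gives the upper bounds.

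For $z\ne z'$, the exterior product of $(1,\varepsilon z)$ and $(1,\varepsilon z')$ has norm at least $\varepsilon\|z-z'\|\ge\varepsilon$. Both vectors have norm at most $\sqrt2$. So $\rho_{zz'}=x_z^\top x_{z'}$ satisfies $\rho_{zz'}^2\le1-\varepsilon^2/4$.

The entry of $H^\infty$ at inner product $\rho$ is

$$\frac\rho4+\frac{\rho\arcsin\rho}{2\pi}=\frac\rho4+\frac1{2\pi}\sum_{l\ge0}\frac{\binom{2l}l}{4^l(2l+1)}\rho^{2l+2}.$$

The $l$-th coefficient is at least $c(l+1)^{-3/2}$. Every entrywise power of $(\rho_{zz'})$ is positive semidefinite. For $l\ge4\varepsilon^{-2}\log(2n)$, diagonal dominance shows that the power $2l+2$ has least eigenvalue at least $1/2$. Summing over these $l$ gives $\lambda_H\ge c\varepsilon/\sqrt{\log n}$.

Let $w_E$ be the projection of $w$ onto the first $p+1$ coordinates. Then $(\hat w^\top F_u(w))^2\le\|F_u(w)\|^2\,\|w_E\|^2/\|w\|^2$. The last ratio has mean $(p+1)/d\le1/2$. It is independent of the direction of $w_E$, which determines $F_u(w)$. Hence $G^\infty\preceq H^\infty/2$, and $\lambda_0\ge\lambda_H/2$. ∎

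**Proof of Lemma B.2.** Define

$$\mathsf D(t)=\sum_{l=0}^{p-1}e^{\mathrm ilt},\qquad\mathsf D^*(t)=\max_{|t'-t|\le1/p}|\mathsf D(t')|,$$

and set $Z=18Z_1+Z_2+Z_3$, where

$$Z_1(a)=\int_1^\infty\prod_{j=1}^p\mathsf D^*(\xi a_j)\frac{d\xi}{\xi^2},\qquad Z_2(a)=\int_1^\infty\prod_{j=1}^p\mathsf D^*(\pi+\xi a_j)\frac{d\xi}{\xi^2},$$

$$Z_3(a)=p^4(a_1^2+a_2^2)\int_0^1\prod_{j=3}^p\mathsf D^*(\pi+\xi a_j)\,d\xi .$$

By continuity in $a'$ we may assume $\gamma:=M\|a'-a\|>0$. From $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}d\xi$ and $\sum_zy_z=0$,

$$\psi(b,a')=-\frac1\pi\int_0^\infty S(\xi)\frac{d\xi}{\xi^2},\qquad S(\xi)=\sum_zy_z\cos\big(\xi(b+a'^\top z)\big).$$

Split $\xi^{-2}=\min\{\xi^{-2},\gamma^2\}+(\xi^{-2}-\gamma^2)_+$. Call the two resulting integrals $I_1$ and $I_2$.

*The integral $I_1$.* Let $\varphi(t)=\int_0^\infty\cos(\xi t)\min\{\xi^{-2},1\}\,d\xi$. Then

$$I_1=\gamma\sum_zy_z\,\varphi\big((b+a'^\top z)/\gamma\big).$$

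We have $|\varphi|\le2$, and two integrations by parts give $|\varphi(t)|\le4/t^2$. Hence $|\varphi(t)|\le6/(1+t^2)$.

Replacing $a'$ by $a$ changes each argument $t$ by at most $1$, and so changes $1+t^2$ by a factor of at most $3$. The identity in (C.2) now gives

$$|I_1|\le18\gamma^2\int_0^\infty e^{-\gamma\xi}\sum_z\cos\big(\xi(b+a^\top z)\big)\,d\xi\le18n\gamma^2+18Z_1(a).$$

Here we bounded the sum by $n$ for $\xi\le1$. For $\xi\ge1$ we bounded it by $\prod_j|\mathsf D(\xi a_j)|$ and used $\gamma^2e^{-\gamma\xi}\le\xi^{-2}$.

*The integral $I_2$.* We have $|S(\xi)|\le\prod_j|\mathsf D(\pi+\xi a_j')|$. Only $\xi\le1/\gamma$ contributes, and there $|\xi(a'_j-a_j)|\le1/p$. So the $j$-th factor is at most $\mathsf D^*(\pi+\xi a_j)$, and the range $\xi\ge1$ contributes at most $Z_2(a)$.

Since $p$ is even, $\mathsf D(\pi)=0$ and $|\mathsf D(\pi+t)|\le p^2|t|$. For $\xi\le1$ we use this on the first two factors, together with $|a_1'a_2'|\le a_1^2+a_2^2+\|a'-a\|^2$ and $\mathsf D^*\le p$. That range contributes at most $Z_3(a)+p^2n\|a'-a\|^2$.

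As $18M^2+p^2\le K$, the pointwise bound follows.

*Moments.* From $|\mathsf D(t)|\le1/|\sin(t/2)|$ we get $\mathsf D^*(t)\le\min\{p,2\pi/|t|\}$ on $[-\pi,\pi]$. So $\mathsf D^*$ has integral at most $C\log p$ over a period, and $\mathsf D^*(\pi+t)\le3$ for $|t|\le1$.

The density of $\xi a_j$ is even, unimodal and at most $\min\{1/\xi,1/|t|\}$ at $t$. Its reduction modulo $2\pi$ is therefore at most $\frac1{2\pi}+2\min\{1/\xi,1/|t|\}$ on $[-\pi,\pi]$. This is at most $3$ if $\xi\ge1$ or $|t|\ge1$. Consequently

$$\mathbb E\,\mathsf D^*(\xi a_j)\le C\log p\quad(\xi\ge1),\qquad\mathbb E\,\mathsf D^*(\pi+\xi a_j)\le C\log p\quad(\xi>0).$$

Independence of the coordinates gives $\mathbb EZ\le Cp^4(C\log p)^p$. Each of the three integrals defining $Z$ is at most $n$, so $\mathbb EZ^2\le Cp^8n(C\log p)^p$. Both claims follow when $C_0$ is large. ∎

**Proof of Lemma B.3.** Write the first $p+1$ coordinates of $w_k$ and $w_k'$ as $(\beta_k,a_k)$ and $(\beta_k',a_k')$. Put $t_k=\|w_k'-w_k\|$ and $N_z=\sqrt{1+\varepsilon^2\|z\|^2}\in[1,\sqrt2]$. Consider

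$$\mathcal C=\sum_zN_z\,y_z\,f(x_z).$$

If $\|r\|^2\le n/16$, then $\mathcal C\ge n-\sqrt2\,n/4>n/2$. We show that $|\mathcal C|<n/2$.

The labels are orthogonal to every affine function of $z$, and $\sigma(\pm t)=(|t|\pm t)/2$. Hence

$$|\mathcal C|\le\frac\varepsilon{\sqrt m}\sum_k|\psi(\beta_k'/\varepsilon,a_k')|.$$

For the same reason, the $k$-th term vanishes unless $|\beta'_k|\le\varepsilon M\|a_k'\|$. In that case $|\beta_k|\le2t_k+\varepsilon M\|a_k\|$, so $|\beta_k|\le4t_k$ or $|\beta_k|\le2\varepsilon M\|a_k\|$.

Put $\tau=\sqrt m/(10K)$, which is at least $Kn$ by (4.2). Define

$$W_k=Z(a_k)\Big(\mathbf 1\big\{|\beta_k|\le4\sqrt{Z(a_k)/\tau}\big\}+\mathbf 1\big\{|\beta_k|\le2\varepsilon M\|a_k\|\big\}\Big).$$

These variables depend only on the initialization. Either $Z(a_k)\le\tau t_k^2$ or $t_k<\sqrt{Z(a_k)/\tau}$. In both cases Lemma B.2 gives

$$|\psi(\beta_k'/\varepsilon,a_k')|\le2\tau t_k^2+W_k .$$

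We now bound $\mathbb EW_k$. Cauchy–Schwarz gives $\mathbb EZ^{3/2}\le K\sqrt n$. Since $\mathbb Ee^{\|a\|^2/4}=2^{p/2}$,

$$\mathbb E\|a\|^2\mathbf 1\{\|a\|>p\}\le8e^{-p^2/8}2^{p/2}\le1/n.$$

Thus $\mathbb E[Z\|a\|]\le pK+\sqrt K\le K^2/M$. The variable $\beta_k$ is independent of $a_k$, and $\mathbb P(|\beta_k|\le t)\le t$. Therefore

$$\mathbb EW_k\le4K\sqrt{n/\tau}+2\varepsilon K^2 .$$

By Markov's inequality, $\sum_kW_k\le Km\,\mathbb EW_1$ with probability at least $1-1/K$. By (4.2), $\varepsilon m^{1/4}\le\sqrt n/K^3$. On this event, every admissible $f$ satisfies

$$|\mathcal C|\le\frac n5+13K^{5/2}\varepsilon m^{1/4}\sqrt n+2K^3\varepsilon^2\sqrt m\le\frac n5+\frac{13n}{\sqrt K}+\frac{2n}{K^3}<\frac n2.\qquad∎$$

**Proof of Lemma B.4.** In each model $f(x_i)=\sum_kA_k(\theta)\,\sigma(B_{ik}(\theta))$, where $A_k$ and $B_{ik}$ are smooth on the parameter domain. For $\chi\in[0,1]^{n\times m}$, let $J(\theta,\chi)$ have rows

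$$\sum_k\big(\sigma(B_{ik})\nabla A_k+\chi_{ik}A_k\nabla B_{ik}\big).$$

This matrix is continuous in $\theta$ and affine in $\chi$. Gradient descent uses $\chi_{ik}=\mathbf 1\{B_{ik}\ge0\}$.

Place iterate $s$ at time $s\eta$ and interpolate linearly, keeping $\chi$ constant during each step. By hypothesis the residuals are bounded. In (1.3) the velocities are therefore bounded uniformly in $\eta$. In the WN models the velocities of the $g_k$ are bounded, so the $g_k$ are bounded on $[0,T]$. Since $\|v_k\|\ge\|v_k(0)\|$, the velocities of the $v_k$ are then bounded too.

Along a subsequence, the paths converge uniformly on $[0,T]$ to a Lipschitz path $\theta(t)$, and the indicators converge weak-$*$ in $L^\infty$ to some $\chi(t)$. Passing to the limit in the integrated update gives

$$\dot\theta=-J(\theta,\chi)^\top r(\theta)\quad\text{for almost every }t.$$

By uniform convergence, $\chi_{ik}=\mathbf 1\{B_{ik}>0\}$ almost everywhere on the set where $B_{ik}(\theta(t))\ne0$. On the complementary set, $\frac d{dt}B_{ik}(\theta(t))=0$ almost everywhere. Hence $\dot r=J(\theta,\chi)\dot\theta$, and $\frac d{dt}\frac12\|r\|^2=-\|\dot\theta\|^2$ almost everywhere. By Cauchy–Schwarz,

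$$\|\theta(T)-\theta(0)\|^2\le T\int_0^T\|\dot\theta\|^2dt\le\tfrac T2\|r(0)\|^2 .$$

The bounds on the residual and on $\|v_k\|$ pass to the limit, so $\theta(T)$ has all the required properties. ∎
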